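\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}[1]{\mathcal{L}_{\mathrm{#1}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{A Short Proof of HJ Consistency and OT Duality\\ via a Minimum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching can be used to compute optimal transport (OT) when the velocity field is suitably constrained. Song, Wang and Sun constrain it through a time-dependent convex potential and the Hamilton--Jacobi (HJ) equation. Their main theorem states that the flow matching error along any segment is then twice the Fenchel--Young gap of its endpoints, so that flow matching and the OT dual problem have the same minimizers. However, the available arguments begin by solving the HJ equation, which takes either characteristics and a global inversion or a uniqueness theorem for unbounded solutions. In this paper, we prove the theorem without solving the equation. Specifically, we follow all segments with a common target at once. This reduces the identity to two inequalities, one given by a tangent plane and the other by the first-order conditions at a minimum. The proof takes about a page, uses only first derivatives, and quotes nothing from PDE or OT theory. In particular, it covers nonsmooth initial potentials and conjugates that are infinite or not attained.
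\end{abstract}

\section{Introduction}

Optimal transport (OT) with quadratic cost has a static description by convex potentials and a dynamic description by the Hamilton--Jacobi (HJ) equation \cite{Vil}. Generative modeling has use for both, since the first gives a one-step sampler and the second suggests objectives that can be trained by regression.

\textbf{Flow matching (FM)} fits a velocity field to the directions of segments joining source and target samples \cite{Lip,Liu}. \textbf{Optimal flow matching (OFM)} \cite{OFM} admits only the straight-line fields generated by a convex function. For these fields the FM loss is twice the OT dual functional plus a constant, but each evaluation of the field requires an inner minimization.

\textbf{Consistent optimal transport flow matching (COFM)}, due to Song, Wang and Sun \cite{COFM}, removes the inner problem by learning a time-dependent convex potential subject to the HJ equation. Its main theorem \cite[Theorem~3.1]{COFM} extends the OFM identity to every such potential.

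The difficulty in this theorem is that the potential is given by an equation and not by a formula. The FM error involves the potential along a single segment, whereas the dual functional involves a supremum over all of $\R^d$ at time zero. The arguments known to us connect the two by first reconstructing the solution from its initial value. We show that this can be skipped. In coordinates centered on the target point, it is enough to compare the solution with a constant.

Our contributions are the following.
\begin{itemize}
\item We give a complete proof of the theorem from one elementary lemma. It involves no characteristics, inverse flow map, Hessian, Hopf--Lax formula or uniqueness theorem.
\item The same lines handle the degenerate cases. We assume no growth bound, no strict convexity, no smoothness of the initial potential and no regularity at the terminal time.
\end{itemize}

Section~\ref{sec:prelim} recalls the background and the earlier proofs. Section~\ref{sec:method} proves the lemma and states the theorem, correcting a slip of notation in its printed form. Section~\ref{sec:ex} contains examples and a comparison, and Section~\ref{sec:concl} concludes. The theorem is deduced from the lemma in Appendix~\ref{app}.

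\section{Preliminaries and related work}\label{sec:prelim}

\subsection{Optimal transport and the Hamilton--Jacobi equation}

Let $\mu_0,\mu_1\in\mathcal P_2(\R^d)$, and let $\Pi(\mu_0,\mu_1)$ be the set of their couplings. The conjugate of a convex function $\Psi_0:\R^d\to\R$ and the OT dual functional are
\[
\bar\Psi_0(y):=\sup_{z\in\R^d}\{\langle z,y\rangle-\Psi_0(z)\},
\qquad
\Loss{OT}(\Psi_0):=\int\Psi_0\,\rmd\mu_0+\int\bar\Psi_0\,\rmd\mu_1 .
\]
Both integrals are well defined in $(-\infty,+\infty]$, because $\Psi_0$ has an affine minorant and $\bar\Psi_0\ge-\Psi_0(0)$. The HJ equation for the quadratic cost is
\begin{equation}\label{eq:HJ}
\partial_t\psi+\tfrac12\|\nabla\psi\|^2=0 .
\end{equation}
Its standard solution is given by the Hopf--Lax formula \cite{Evans},
\begin{equation}\label{eq:HL}
\psi(t,x)=\inf_{z}\Big\{\psi(0,z)+\frac{\|x-z\|^2}{2t}\Big\}.
\end{equation}
That a given solution must equal \eqref{eq:HL} is a separate fact. The textbook versions for Lipschitz data do not suffice here, since transport potentials often grow quadratically. For a more general uniqueness theorem, see Str\"omberg \cite{Str}.

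\subsection{Optimal flow matching}

For $x_t=(1-t)x_0+tx_1$, OFM finds the point $z_0(t)$ with
\begin{equation}\label{eq:preimage}
x_t=(1-t)z_0(t)+t\nabla\Psi_0(z_0(t))
\end{equation}
and assigns to $x_t$ the velocity $\nabla\Psi_0(z_0(t))-z_0(t)$. Kornilov et al.\ \cite{OFM} write the squared velocity error as a line integral along the curve $z_0(\cdot)$, involving $\nabla^2\Psi_0$. They evaluate it by integration by parts and the Fenchel--Young identities. The proof in \cite{COFM} follows this route through the substitution $s=t/(1-t)$. It takes for granted that the HJ velocity is the OFM velocity, and it states the value of the resulting integral without the computation.

\subsection{Arguments based on the Hopf--Lax formula}

Differentiating a potential along a path and completing the square is the classical verification argument of optimal control. It also underlies action matching \cite{AM}. Kornilov and Korotin \cite{KK} give an explicit potential for the OFM field, equivalent to \eqref{eq:HL}. They check \eqref{eq:HJ} by the envelope theorem and obtain the OT dual functional from the boundary terms of the action matching loss. Fall, Diop and Daoudi \cite{FDD} also define their potential by the Hopf--Lax formula, and relate the FM residual to an optimality gap along the segment. For the quadratic cost, and up to normalization, their gap is the quantity $G(0,x_0)-G(t,x_0)$ of Appendix~\ref{app}.

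Both works start from the formula. The shortest complete proof of the COFM theorem that we can assemble from the literature therefore has three steps: a uniqueness theorem giving \eqref{eq:HL}, the verification argument, and a passage to the limit in \eqref{eq:HL} as $(t,x_t)\to(1,x_1)$. We keep the middle step and replace the other two by Lemma~\ref{lem:min}.

\section{Method}\label{sec:method}

\subsection{Problem setup}

As in \cite{COFM}, the convex potential $\Psi$ and the velocity potential $\psi$ are related by
\begin{equation}\label{eq:scale}
\Psi(t,x)=\tfrac12\|x\|^2+(1-t)\psi(t,x),\qquad 0\le t<1 .
\end{equation}
We omit the network parameter $\theta$ and write $\Psi_0=\Psi(0,\cdot)$. We call $\Psi$ \emph{HJ-consistent} if
\begin{itemize}
\item $\Psi(t,\cdot):\R^d\to\R$ is convex for each $t\in[0,1)$, and
\item $\psi$ is continuous on $[0,1)\times\R^d$ and is a $C^1$ solution of \eqref{eq:HJ} on $(0,1)\times\R^d$.
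\end{itemize}
The residual $\mathcal R$ of \cite{COFM} is $(1-t)$ times the left side of \eqref{eq:HJ}, so the equation says $\mathcal R=0$.

For $x_t=(1-t)x_0+tx_1$ and $0<t<1$, the pointwise FM residual is
\begin{equation}\label{eq:r}
r(t;x_0,x_1):=\nabla\psi(t,x_t)-\frac{x_t-x_0}{t}=\nabla\psi(t,x_t)-(x_1-x_0).
\end{equation}
Given $(X_0,X_1)\sim\pi\in\Pi(\mu_0,\mu_1)$, the objectives are
\[
\Loss{FM}(\Psi):=\int_0^1\E\|r(t;X_0,X_1)\|^2\,\rmd t,
\qquad
\Loss{COFM}:=\Loss{FM}+\Loss{HJ}.
\]
The penalty $\Loss{HJ}$ is either a weighted mean square of $\mathcal R$ or a pushforward variant of it. Its form will not matter, since the theorem assumes that it vanishes.

\subsection{A minimum principle}

Fix the target $x_1$, and label each point at time $t$ by the starting point $z$ of the segment to $x_1$ on which it lies. After an explicit quadratic is added, $\psi$ becomes a function $G(t,z)$ with
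\[
G(0,z)=\Psi_0(z)-\langle z,x_1\rangle,\qquad \nabla G=(1-t)\,r,\qquad \partial_tG=-\tfrac12\|r\|^2 ;
\]
see \eqref{eq:G}. Half the FM error is thus the total decrease of $G(\cdot,x_0)$, and the Fenchel--Young gap is $G(0,x_0)-\inf G(0,\cdot)$. The next lemma says that they are equal. The idea is that $G$ keeps decreasing until it is flat, but cannot decrease at a minimum.

\begin{lem}[Convergence to the initial infimum]\label{lem:min}
Let $G:[0,1)\times\R^d\to\R$ be continuous, and convex in its second variable. Suppose that on $(0,1)\times\R^d$ it is $C^1$ and
\begin{equation}\label{eq:Geq}
\partial_tG=-\frac{\|\nabla G\|^2}{2(1-t)^2}.
\end{equation}
Then $\lim_{t\to1}G(t,x)=\inf_zG(0,z)$ for every $x\in\R^d$, the value $-\infty$ being allowed.
\end{lem}

\begin{proof}
Since $G$ is nonincreasing in $t$, the limit exists. Call it $\ell$, and call the infimum $m$. For $T\in(0,1)$, monotonicity and convexity give
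\begin{equation}\label{eq:tangent}
G(t,z)\ \ge\ G(T,z)\ \ge\ G(T,x)-\|\nabla G(T,x)\|\,\|z-x\|,
\qquad 0\le t\le T,\ z\in\R^d .
\end{equation}

\emph{Proof that $\ell\le m$.} We may assume $\ell>-\infty$, so that $\partial_tG(\cdot,x)$ is integrable on $(0,1)$. Since $(1-t)^{-2}$ is not, \eqref{eq:Geq} forces $\nabla G(T,x)\to0$ along some sequence $T\to1$. Along this sequence, \eqref{eq:tangent} yields $G(0,z)\ge\ell$ for every $z$.

\emph{Proof that $\ell\ge m$.} Fix $T\in(0,1)$ and put
\[
F(t,z):=G(t,z)+\varepsilon(1+t)(1+\|z\|^2),\qquad \varepsilon:=\tfrac18(1-T)^2 .
\]
By \eqref{eq:tangent}, $F$ is coercive on $[0,T]\times\R^d$, so it has a minimum point $(t,z)$ in this set. If $t>0$, then $\partial_tF\le0$ and $\nabla F=0$ at that point, and hence
\[
\varepsilon(1+\|z\|^2)\ \le\ -\partial_tG(t,z)\ =\ \frac{\|2\varepsilon(1+t)z\|^2}{2(1-t)^2}\ \le\ \frac{8\varepsilon^2\|z\|^2}{(1-T)^2}\ =\ \varepsilon\|z\|^2,
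\]
which is impossible. So $t=0$, and
\[
G(T,x)+2\varepsilon(1+\|x\|^2)\ \ge\ F(T,x)\ \ge\ F(0,z)\ \ge\ m .
\]
Letting $T\to1$ gives $\ell\ge m$.
\end{proof}

The devices used here are classical. Adding a penalty and examining an extremum is the usual way to prove comparison principles \cite{CEL}, and we need only its easiest case, comparison with a constant. In the time $s=t/(1-t)$, equation \eqref{eq:Geq} is again \eqref{eq:HJ}, so the change of coordinates is the projective (Appell-type) symmetry of that equation. For a Moreau envelope, the conclusion of the lemma is familiar, and integrating the derivative in $s$ gives De Giorgi's identity \cite[Section~3.1]{AGS}. Our point is that the conclusion follows directly from the equation, and that the theorem needs nothing more.

\subsection{Connection to optimal transport}

\begin{theorem}[HJ consistency and OT duality; {\cite[Theorem~3.1]{COFM}}]\label{thm:main}
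Let $\Psi$ be HJ-consistent. Then, for all $x_0,x_1\in\R^d$,
\begin{equation}\label{eq:path}
\int_0^1\|r(t;x_0,x_1)\|^2\,\rmd t=2\big[\Psi_0(x_0)+\bar\Psi_0(x_1)-\langle x_0,x_1\rangle\big].
\end{equation}
For all $\mu_0,\mu_1\in\mathcal P_2(\R^d)$ and all $\pi\in\Pi(\mu_0,\mu_1)$,
\begin{equation}\label{eq:mean}
\Loss{FM}(\Psi)=2\,\E_{(X_0,X_1)\sim\pi}\big[\Psi_0(X_0)+\bar\Psi_0(X_1)-\langle X_0,X_1\rangle\big].
\end{equation}
Both identities hold in $[0,+\infty]$. Finally, if $\mathcal A$ is any family of HJ-consistent potentials with $\Loss{HJ}=0$, then
\begin{equation}\label{eq:argmin}
\argmin_{\Psi\in\mathcal A}\Loss{COFM}(\Psi)=\argmin_{\Psi\in\mathcal A}\Loss{OT}(\Psi_0).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} shows that, among HJ-consistent potentials, the training coupling changes the loss only by a constant. The following remarks explain why our formulation has the full strength of the original. None of them is used in the proof.

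\begin{remark}[Notation in the printed statement]
In \cite[Theorem~3.1]{COFM}, the letter $\Psi$ is printed in place of $\psi$, both in the HJ hypothesis and in the definition of $r$. Taken literally, the statement fails for $\Psi\equiv0$ and $x_0\neq0=x_1$, where the two sides of \eqref{eq:path} would be $\|x_0\|^2$ and $0$. The intended meaning is fixed by that paper's losses, which impose \eqref{eq:HJ} on $\psi$ and use the residual \eqref{eq:r}. Its proof also uses $r$ in this sense.
\end{remark}

\begin{remark}[Regularity]
No class of solutions is specified in \cite{COFM}. Suppose only that the slices $\Psi(t,\cdot)$ are convex, that $\psi$ is continuous in $t\in[0,1)$, and that $\partial_t\psi$ and $\nabla\psi$ exist and satisfy \eqref{eq:HJ} at every point with $0<t<1$. Pointwise convergence of finite convex functions to a finite limit is locally uniform, and the gradients converge locally uniformly if all the functions, including the limit, are differentiable \cite[Theorems~10.8 and~25.7]{Roc}. Hence $\psi$ is jointly continuous, and so is $\nabla\psi$ for $t>0$. By \eqref{eq:HJ}, so is $\partial_t\psi$. Every pointwise solution is therefore covered.
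\end{remark}

\begin{remark}[Admissible initial potentials]
Every convex $\Psi_0:\R^d\to\R$ is the initial slice of an HJ-consistent potential. Indeed, the Moreau envelope $M(s,u)=\min_z\{\Psi_0(z)+\|u-z\|^2/(2s)\}$, with $M(0,\cdot)=\Psi_0$, is continuous, is convex in $u$, and is a $C^1$ solution of \eqref{eq:HJ} for $s>0$; see \cite[Theorems~1.25 and~2.26]{RW} and \cite[Section~3.1]{AGS}. The potential $\Psi(t,x)=(1-t)M\big(\frac t{1-t},\frac x{1-t}\big)$ then has $\mathcal R=(\partial_sM+\frac12\|\nabla M\|^2)/(1-t)=0$. With the residual penalty, the right side of \eqref{eq:argmin} can thus be taken over all convex functions $\Psi_0:\R^d\to\R$.
\end{remark}

\section{Examples and comparison}\label{sec:ex}

\subsection{Toy problems}

\paragraph{Quadratic potentials.}
For $a\ge0$, take
\[
\psi(t,x)=\frac{(a-1)\|x\|^2}{2(1-t+at)},
\qquad\text{so that}\qquad
\Psi_0(x)=\frac a2\|x\|^2,\qquad r=\frac{ax_0-x_1}{1-t+at}.
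\]
For $a>0$, both sides of \eqref{eq:path} equal $\|ax_0-x_1\|^2/a$. For $a=0$, both are $0$ if $x_1=0$ and $+\infty$ otherwise. In this case $\psi$ has no continuous extension to $t=1$, so a proof cannot simply evaluate it there.

\paragraph{A global step is necessary.}
Let $d=1$, $\psi(t,x)=|x|-t/2$ and $x_0=x_1=\frac12$. Each $\Psi(t,\cdot)$ is convex, and \eqref{eq:HJ} holds wherever $x\neq0$, in particular near the whole path $t\mapsto(t,x_t)$. Here $r=1$, $\Psi_0(\frac12)=\frac58$ and $\bar\Psi_0(\frac12)=0$, so the two sides of \eqref{eq:path} are $1$ and $\frac34$. The theorem therefore fails for almost-everywhere solutions, and no computation confined to the segment can prove it. The equation must also be used elsewhere, as it is at the minimum point of $F$.

\subsection{Comparison of proofs}

Table~\ref{tab} lists what each route needs in order to prove Theorem~\ref{thm:main} from its hypotheses. The main saving is in the first row. The earlier routes determine the whole solution, whereas ours determines one limit.

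\begin{table}[ht]
\centering\small
\caption{Ingredients of three proofs of Theorem~\ref{thm:main}.}\label{tab}
\smallskip
\begin{tabularx}{\linewidth}{lYYY}
\toprule
\textbf{Step} & \textbf{Inversion} \cite{COFM,OFM} & \textbf{Hopf--Lax} \cite{KK,Str} & \textbf{This paper}\\
\midrule
Link from $\psi$ to $\Psi_0$ & Straight characteristics and solution of \eqref{eq:preimage} & Uniqueness theorem for unbounded solutions & First-order conditions at one minimum\\
\addlinespace
Time integral & Line integral with $\nabla^2\Psi_0$ & Chain rule & Chain rule\\
\addlinespace
Endpoint $t=1$ & Maximizer in the definition of $\bar\Psi_0(x_1)$ & Limit of the minimization problems \eqref{eq:HL} & Tangent inequality \eqref{eq:tangent}\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}\label{sec:concl}

We proved the main theorem of COFM by showing that one convex function decreases to its initial infimum. The argument works with the HJ equation itself and never needs a formula for its solution.

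Like the original theorem, the result concerns the quadratic cost and potentials that satisfy the equation exactly. It makes no claim about minimizers of $\Loss{COFM}$ among potentials with nonzero residual. A natural next question is what remains of \eqref{eq:path} when the residual is small only in mean square. The second example shows that control along the training segments alone is not enough in general.

\appendix
\section{Proof of the Theorem}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x_1$, write $z_t=(1-t)z+tx_1$, and define
\begin{equation}\label{eq:G}
G(t,z):=\psi(t,z_t)+\frac{1-t}{2}\|x_1-z\|^2-\frac12\|x_1\|^2
=\frac{\Psi(t,z_t)-\frac t2\|x_1\|^2}{1-t}-\langle z,x_1\rangle .
\end{equation}
The two expressions agree by \eqref{eq:scale}, on expanding $\|z_t\|^2$. The second shows that $G$ is convex in $z$ and that $G(0,z)=\Psi_0(z)-\langle z,x_1\rangle$, whose infimum is $-\bar\Psi_0(x_1)$. Differentiating the first and using \eqref{eq:HJ}, with $\nabla\psi$ evaluated at $(t,z_t)$, we get
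\begin{align*}
\nabla G(t,z)&=(1-t)\big[\nabla\psi-(x_1-z)\big]=(1-t)\,r(t;z,x_1),\\
\partial_tG(t,z)&=-\tfrac12\|\nabla\psi\|^2+\langle\nabla\psi,x_1-z\rangle-\tfrac12\|x_1-z\|^2=-\tfrac12\|r(t;z,x_1)\|^2 .
\end{align*}
So Lemma~\ref{lem:min} applies, and
\[
\frac12\int_0^1\|r(t;x_0,x_1)\|^2\,\rmd t
=G(0,x_0)-\lim_{t\to1}G(t,x_0)
=\Psi_0(x_0)-\langle x_0,x_1\rangle+\bar\Psi_0(x_1).
\]
This is \eqref{eq:path}. Integrating it against $\pi$ gives \eqref{eq:mean}, by Tonelli's theorem. For $\Psi\in\mathcal A$ it follows that
\[
\Loss{COFM}(\Psi)=\Loss{FM}(\Psi)=2\Loss{OT}(\Psi_0)-2\,\E\langle X_0,X_1\rangle .
\]
The last term is finite and does not depend on $\Psi$, which proves \eqref{eq:argmin}.
\end{proof}

\end{document}
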